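# A Short Proof of the Sufficient Condition for Flow-Based Projection-Safety in Weighted Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency techniques for weighted constraint satisfaction problems (WCSPs) repeatedly minimize a cost function and then modify it. Lee and Leung showed that a global cost function satisfying their condition $\mathcal{FB}$ keeps its flow representation under these modifications, in ordinary integer arithmetic, and that its supports can be found efficiently. We give a short proof of this theorem with the same time bounds, using the definition of $\mathcal{FB}$ from their errata. One identity covers every series of projections and extensions. The repair of the optimal flow after each projection disappears, because a flow that is optimal before a full projection is still optimal after it.

We also derive the enforceability of FDGAC\* and weak EDGAC\* from one lemma and one potential function. This argument gives termination but no polynomial bound on the number of steps. For unrestricted arities and weights no such bound exists: we give instances on which every enforcement by projections and extensions is exponentially long, contrary to two bounds stated by Lee and Leung. Under $\mathcal{FB}$, polynomial time is recovered if rational costs may be shifted simultaneously.

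## 1. Introduction

Scheduling, rostering and many other applications ask for an assignment that violates a set of requirements as little as possible. A weighted constraint satisfaction problem (WCSP) expresses such a task as a sum of cost functions. Solvers obtain lower bounds by moving costs between these functions through *projections* and *extensions*. A global cost function is too large to tabulate, so it needs a compact representation that survives these moves.

Lee and Leung (2012) show that flow networks can serve this purpose. We refer to their statements with the prefix LL. Their main theorem says that a condition called $\mathcal{FB}$ implies *flow-based projection-safety* (LL Theorem 7). Its algorithmic content is that supports can always be found in the time of one minimum cost flow computation and a number of shortest path computations (LL Theorems 8 and 11). *We prove these three statements together, as Theorem 1, under the same condition, in the same integer arithmetic and with the same bounds.*

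The existing proof has two parts. The first reweights edges to simulate one projection, treats extension by analogy, and concludes by induction. We keep Lee and Leung's reweighting and apply it once, to the net cost moved. This part was already short, and the saving is modest. The second part repairs the minimum cost flow after each change of weights and has to bound the work of that repair. We remove this step altogether. After a full projection onto a variable, the old optimal flow costs zero and no flow costs less, so there is nothing to repair.

The stronger consistencies simplify as well. Lee and Leung enforce FDGAC\* and weak EDGAC\* by nested procedures with up to four propagation queues. We show that one *sweep* of a cost function gives all its variables their full supports, and that a single lexicographic potential proves termination (Theorem 2).

We do not reprove their overall running times for these two consistencies (LL Theorems 10 and 14). As stated, those bounds cannot hold for procedures that achieve the consistencies. Theorem 3 shows this with $\mathcal{FB}$ cost functions of growing arity and weight. Theorem 4 gives a polynomial substitute under $\mathcal{FB}$, at the price of rational costs.

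Section 2 fixes the definitions, and Section 3 discusses earlier work. Section 4 contains the simplified proofs. Section 5, which they do not depend on, concerns the number of enforcement steps. Section 6 concludes.

## 2. Background

We recall what is needed about WCSPs, their consistency notions, and flows.

### 2.1 Weighted Constraint Satisfaction

**Definition 1** A *WCSP* has ordered variables $x_1,\dots,x_n$ with finite domains $D(x_i)$, an upper bound $\top$, a constant $W_\varnothing$, unary cost functions $W_i$, and a set $\mathcal C^+$ of cost functions $W_S$ on scopes $S$ of two or more variables. All costs are non-negative integers. The set of tuples on $S$ is $\mathcal L(S)$. A complete tuple $\ell$ has cost
$$W_\varnothing+\sum_i W_i(\ell[x_i])+\sum_{W_S\in\mathcal C^+}W_S(\ell[S]),$$
and is *feasible* if this cost is below $\top$. Two WCSPs are *equivalent* if they have the same feasible tuples with the same costs.

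We write $d$ for the largest domain size and $r$ for the largest arity. Four operations preserve equivalence and non-negativity.

- A *projection* subtracts $\alpha\ge0$ from $W_S(\ell)$ for all $\ell$ with $\ell[x_i]=v$, and adds $\alpha$ to $W_i(v)$. It requires $\alpha\le\min\{W_S(\ell)\mid \ell[x_i]=v\}$.
- An *extension* moves an amount $\alpha$ with $0\le\alpha\le W_i(v)$ in the opposite direction.
- A *unary projection* moves $\min_v W_i(v)$ from $W_i$ to $W_\varnothing$.
- A *pruning* deletes a value $v\in D(x_i)$ with $W_\varnothing+W_i(v)\ge\top$.

The *full projection* of $W_S$ onto $x_i$ projects the largest permitted amount for every $v\in D(x_i)$.

Costs are added and subtracted as ordinary integers. This is also Lee and Leung's convention for their Theorem 7, as they remark after its proof. Elsewhere they use *capped* arithmetic, in which sums are truncated at $\top$ and a cost of $\top$ never decreases. Truncating all costs at the end of our computations gives an equivalent WCSP of that kind and preserves every consistency defined next.

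### 2.2 Consistency Notions

**Definition 2** (Lee & Leung, 2012) Let $x_i\in S$ and $U\subseteq S\setminus\{x_i\}$. A *full support* of $v\in D(x_i)$ for $(W_S,U)$ is a tuple $\ell\in\mathcal L(S)$ with $\ell[x_i]=v$ and
$$W_S(\ell)+\sum_{x_j\in U}W_j(\ell[x_j])=0 .$$
For $U=\varnothing$ it is a *simple support*. A WCSP is

- *NC\** if no value can be pruned and every $W_i$ takes the value 0;
- *GAC\** if it is NC\* and every value has a simple support in every $W_S$ involving its variable;
- *FDGAC\** if it is GAC\* and, whenever $x_i\in S$, every value of $x_i$ has a full support for $(W_S,\{x_j\in S\mid j>i\})$.

Since costs are non-negative, every full support is also a simple support.

**Definition 3** (Lee & Leung, 2012) A *cost-providing partition* for $x_i$ splits the other variables that share a scope with $x_i$ into disjoint, possibly empty sets $B_{i,S}\subseteq S\setminus\{x_i\}$, one for each $W_S$ with $x_i\in S$. A value $v\in D(x_i)$ is *weak fully supported* if $W_i(v)=0$ and $v$ has a full support for each $(W_S,B_{i,S})$. A WCSP is *weak EDGAC\** if it is FDGAC\* and every variable has such a value.

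### 2.3 Flow Theory

A network is a directed graph with a source and a sink, in which each edge $e$ has an integer demand, an integer capacity and a weight $w_e$. Throughout, a *flow* means an integral feasible source-to-sink flow of maximum value. Its cost is $cost(f)=\sum_e w_ef_e$, and a flow of minimum cost is *optimal*. We write $dist_f$ for distance in the residual network of $f$. The times needed to find an optimal flow and a shortest path are $\mathcal K$ and $\mathcal{SP}$.

Like Lee and Leung, we use one standard fact.

**Lemma 1** (Régin, 2002; van Hoeve, Pesant, & Rousseau, 2006) *Let $f$ be optimal, and let $e=(a,b)$ have positive capacity and $f_e=0$. The least cost of a flow using $e$ is $cost(f)+w_e+dist_f(b,a)$, where $\infty$ means that no such flow exists.*

**Proof:** The residual network has no negative cycle. If a flow $g$ uses $e$, then $g-f$ is a sum of unit residual cycles, one of which contains $e$. This gives the lower bound. Sending one unit around a shortest residual cycle through $e$ attains it. $\square$

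## 3. Related Work

Van Hoeve et al. (2006) construct networks for the soft ALLDIFFERENT, GCC, SAME and REGULAR constraints. Lee and Leung (2012) bring these networks into WCSPs, introduce edge reweighting, and generalize FDAC\* (Larrosa & Schiex, 2003) and EDAC\* (de Givry, Heras, Zytnicki, & Larrosa, 2005). Their errata correct the definition of $\mathcal{FB}$ and the proof of the lemma on a single operation (Lee & Leung, n.d.). That corrected argument is the simplest earlier proof we know. Allouche et al. (2016) develop a broader theory of tractable projection-safety, and refer to Lee and Leung for the sufficient condition on flows.

Several of our tools are borrowed. Recording only the net cost moved at each value goes back to Cooper and Schiex (2004). Our sweep is essentially Lee and Leung's `findFullSupport()` with the order of its projections fixed, and similar successive subtractions of minima occur in message passing (Kolmogorov, 2015). Lexicographic potentials are a familiar termination device; we recall a related use for higher-order consistencies by Nguyen, Bessiere, de Givry, and Schiex (2017). Theorem 4 uses the linear program behind optimal soft arc consistency (Cooper et al., 2010), with a different objective.

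What we add is the proof without flow repair, the analysis of the sweep, and the lower bound.

## 4. Consistency Enforcement for Global Cost Functions

We first prove the main theorem, and then turn to the stronger consistencies.

### 4.1 Flow-Based Projection-Safety

A cost function is *flow-based* if it is represented by a network whose optimal flows have cost $\min_\ell W_S(\ell)$. It is *flow-based projection-safe* if this remains true after any series of projections and extensions.

**Definition 4** (Lee & Leung, 2012, as corrected in the errata) A cost function $W_S$ satisfies $\mathcal{FB}$ with a network $G$ if there are a map $f\mapsto\ell_f$ from the flows of $G$ onto $\mathcal L(S)$, and edge sets $E_{i,v}$ for $x_i\in S$ and $v\in D(x_i)$, such that:

1. $W_S(\ell)=\min\{cost(f)\mid \ell_f=\ell\}$ for every tuple $\ell$;
2. for every flow $f$, the sum $\sum_{e\in E_{i,v}}f_e$ is 1 if $\ell_f[x_i]=v$, and 0 otherwise.

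We write $\varepsilon$ for the largest size of a set $E_{i,v}$. Lee and Leung also require $W_S$ to be flow-based with $G$, but this follows from condition 1 by minimizing over $\ell$.

**Theorem 1** *Let $W_S$ satisfy $\mathcal{FB}$ with $G$. After any series of projections and extensions in integer arithmetic:*

*(a) the resulting function satisfies $\mathcal{FB}$ with a network that differs from $G$ only in its weights, so $W_S$ is flow-based projection-safe;*

*(b) any $k\ge1$ consecutive full projections of the resulting function take time $O(\mathcal K+k\varepsilon d\cdot\mathcal{SP})$.*

**Proof:** (a) Let $\delta_i(v)$ be the amount extended into $W_S$ at $(x_i,v)$ minus the amount projected out of it there. Add $\delta_i(v)$ to the weight of each edge of $E_{i,v}$, for all $i$ and $v$. By condition 2, the cost of a flow $f$ changes by
$$\sum_{i,v}\delta_i(v)\sum_{e\in E_{i,v}}f_e=\sum_{x_i\in S}\delta_i(\ell_f[x_i]),$$
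which is exactly the change in $W_S(\ell_f)$. So condition 1 persists, and condition 2 does not involve weights.

(b) Compute an optimal flow $f$. By condition 1, a full projection onto $x_i$ moves the amounts $\mu(v)=\min\{cost(g)\mid\ell_g[x_i]=v\}$. For $v=\ell_f[x_i]$ this is $cost(f)$. For any other $v$, the flow $f$ avoids $E_{i,v}$, and the flows $g$ in question are those using an edge of $E_{i,v}$. Lemma 1 therefore gives $\mu(v)$ from at most $\varepsilon$ shortest paths.

Having found every $\mu(v)$, update the weights as in (a), in time $O(\varepsilon d)$. Each flow $g$ now costs $cost(g)-\mu(\ell_g[x_i])\ge0$, and $f$ costs 0. Hence $f$ is still optimal and serves for the next full projection. $\square$

Part (a) is LL Theorem 7. Apart from unary projections, which take time $O(d)$ each, `findSupport()` is one full projection. Likewise, `findFullSupport()` is at most $rd$ extensions, of time $O(\varepsilon)$ each, followed by at most $r$ full projections. Part (b) thus gives the bounds $O(\mathcal K+\varepsilon d\cdot\mathcal{SP})$ and $O(\mathcal K+\varepsilon rd\cdot\mathcal{SP})$ of LL Theorems 8 and 11.

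Pruning also preserves $\mathcal{FB}$, provided no domain becomes empty. To delete $v$ from $D(x_i)$, set the capacities on $E_{i,v}$ to zero. The flows that survive are exactly those whose tuples survive. At least one does, so the maximum flow value is unchanged.

**Corollary 1** *If all functions in $\mathcal C^+$ satisfy $\mathcal{FB}$, then GAC\* can be enforced, or infeasibility detected, in time $O(|\mathcal C^+|\,rd\,(\mathcal K+\varepsilon rd\cdot\mathcal{SP})+n^2d^2)$.*

**Proof:** Fully project each $W_S$ onto each of its variables, perform all unary projections, and prune. Repeat until nothing is pruned or a domain is empty, treating $W_S$ again only if a variable in $S$ has lost a value. This suffices because projections keep zero-cost tuples at zero. Each $W_S$ is treated at most $rd+1$ times, and there are at most $nd+1$ rounds with $O(nd)$ unary work each. $\square$

### 4.2 Full Supports by One Sweep

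**Definition 5** Let $y_1,\dots,y_k$ be distinct variables of $S$. To *sweep* $W_S$ along this list is to extend all their unary costs into $W_S$, and then to project $W_S$ fully onto $y_1,\dots,y_k$ in this order. The *deficit* of $v\in D(y_j)$ is
$$\mu_j(v)=\min\{F_j(\ell)\mid \ell[y_j]=v\},\qquad\text{where } F_j(\ell)=W_S(\ell)+\sum_{h>j}W_{y_h}(\ell[y_h]).$$

Thus $\mu_j(v)=0$ exactly when $v$ has a full support for $(W_S,\{y_{j+1},\dots,y_k\})$.

**Lemma 2** *After a sweep, all deficits are zero. If $\mu_1,\dots,\mu_{j-1}$ were zero before it, the sweep leaves $W_{y_1},\dots,W_{y_{j-1}}$ unchanged and adds the old $\mu_j$ to $W_{y_j}$.*

**Proof:** Let primes denote values after the sweep. Costs are only moved, so $F'_0=F_0$. Hence $F'_j=F_0-\sum_{h\le j}W'_{y_h}$, which is the content of $W_S$ just after the $j$-th full projection. It therefore has a zero for each value of $y_j$, proving the first claim.

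If $W'_{y_h}=W_{y_h}$ for all $h<j$, then $F'_{j-1}=F_{j-1}=W_{y_j}+F_j$. The $j$-th full projection then gives $W'_{y_j}=W_{y_j}+\mu_j$. The second claim follows by induction on $j$. $\square$

Under $\mathcal{FB}$, one optimal flow thus gives full supports to all variables of a scope, within the time that LL Theorem 11 allows for one variable.

### 4.3 FDGAC\* and Weak EDGAC\*

Fix any cost-providing partitions. Algorithm 1 needs no propagation queues.

> **Procedure** `enforce()`
>
> Apply the following rules in any order, until none applies or a domain is empty.
>
> 1. If a value can be pruned, prune it.
> 2. If $\min_v W_i(v)>0$, perform the unary projection of $W_i$.
> 3. If a value lacks the full support in $W_S$ that FDGAC\* requires, sweep $W_S$ along all of $S$ in increasing order.
> 4. If $x_i$ has no weak fully supported value, sweep each $W_S$ with $x_i\in S$ along $x_i$ followed by $B_{i,S}$. Then perform the unary projection of $W_i$.

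**Algorithm 1**: Enforcing weak EDGAC\*

**Theorem 2** *On any WCSP, Algorithm 1 terminates. It either empties a domain, proving infeasibility, or returns an equivalent weak EDGAC\* problem. Without rule 4, the same holds for FDGAC\*.*

**Proof:** The rules preserve equivalence, and the stated consistency holds when none applies. For termination, we show that rules 2–4 strictly increase
$$\Phi=\Big(W_\varnothing,\ \sum_vW_1(v),\ \dots,\ \sum_vW_n(v)\Big)$$
in lexicographic order.

Rule 2 raises $W_\varnothing$. For rule 3, apply Lemma 2 to the first variable of $S$ with a non-zero deficit. Its component of $\Phi$ rises, and the earlier components are unchanged.

For rule 4, let $\mu^S$ be the deficit of $x_i$ in the list used for $W_S$. The premise says that $W_i+\sum_S\mu^S$ is positive on all of $D(x_i)$. The sets $B_{i,S}$ are disjoint and omit $x_i$, so no sweep alters the deficit $\mu^S$ of another. By Lemma 2, the sweeps turn $W_i$ into $W_i+\sum_S\mu^S$. The unary projection then raises $W_\varnothing$.

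The components of $\Phi$ are non-negative integers, bounded by $d$ times the largest cost of a complete tuple. So only finitely many steps can occur without a pruning, and there are at most $nd$ prunings. $\square$

If all functions in $\mathcal C^+$ are given by $\mathcal{FB}$ networks, each rule can be tested and applied in polynomial time by Theorem 1.

## 5. Towards Polynomial Time Enforcement

Theorem 2 gives no polynomial bound on the number of steps. We show that this is unavoidable in general, and then give a way around it.

### 5.1 An Inherent Limitation of FDGAC\*

For disjoint sets $I$ and $O$ of Boolean variables with $|I|=|O|$, consider the cost function
$$M\,\Big|\sum_{y\in I}\ell[y]-\sum_{z\in O}\ell[z]\Big|. \tag{1}$$
This is SOFT\_SAME$^{var}$ with weight $M$. Call a tuple *balanced* if the two sums agree.

Function (1) satisfies $\mathcal{FB}$ with the network of van Hoeve et al. (2006). That network has two value nodes $u_0,u_1$ and edges $s\to y\to u_v\to z\to t$ of capacity 1 and weight 0, for $y\in I$, $z\in O$ and $v\in\{0,1\}$. The value nodes are joined in both directions by edges of capacity $|I|$ and weight $M$. The edge between a variable and $u_v$ represents assigning $v$ to it.

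**Theorem 3** *For each $m\ge1$ there is a WCSP with $2m$ Boolean variables, $\top=m+1$, and $m$ non-unary cost functions, all of the form (1) with $M=2^m$, that has the following property. Any sequence of the four operations of Section 2.1 that makes it FDGAC\* has length at least $2^{m-1}/m$. This holds in both integer and capped arithmetic.*

**Proof:** The instance is a binary counter. Order the variables as $p_1,q_1,\dots,p_m,q_m$. Put $W_{q_k}(1)=1$ for all $k$, and let $W_\varnothing$ and the other unary costs be zero. Let $C_k$ be function (1) on
$$I_k=\{q_k,p_{k+1},\dots,p_m\},\qquad O_k=\{p_k,q_{k+1},\dots,q_m\}.$$

Suppose a shorter sequence reaches FDGAC\* in integer arithmetic. The all-zero and all-one assignments always cost $0$ and $m$. Consequently nothing is pruned, no cost moves at a value 0 or into $W_\varnothing$, and each operation moves at most $m$. The total moved is less than $2^{m-1}$, so unbalanced tuples keep a positive cost and cannot be supports.

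Fix $k$. For $y\in I_k$, let $a_y$ be the net amount moved from $W_y(1)$ into $C_k$. For $z\in O_k$, let $b_z$ be the net amount moved from $C_k$ into $W_z(1)$. A balanced tuple ends with cost
$$\sum_{y\in I_k}a_y\ell[y]-\sum_{z\in O_k}b_z\ell[z].$$
The tuple with ones only at $y$ and $z$ shows that $a_y\ge b_z$ for all $y,z$. The value 1 of each variable has a simple support. Pairing the ones in $I_k$ with those in $O_k$ in such a support shows that every $a_y$ equals some $b_z$, and conversely. All these numbers therefore have a common value $N_k$, and the final unary costs satisfy
$$W_{p_k}(1)=N_k-\sum_{j<k}N_j,\qquad W_{q_k}(1)=1-W_{p_k}(1).$$

The variable $p_k$ comes first in the scope of $C_k$, and a full support of its value 1 is balanced. So $W_y(1)=0$ for some $y\in I_k$. If $W_{p_j}(1)=1$ for all $j>k$, this $y$ must be $q_k$, and then $W_{p_k}(1)=1$. By downward induction, $W_{p_k}(1)=1$ for every $k$. Hence $N_k=1+\sum_{j<k}N_j=2^{k-1}$. For $k=m$ this contradicts the bound on the total moved.

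In capped arithmetic, unbalanced tuples start at $\top$ and stay there, and unary costs never exceed $m$. The untruncated costs in $C_k$ of a balanced tuple and its complement are non-negative and sum to the cost of the all-one tuple, which is at most $m$. By induction on the operations, no balanced tuple reaches the cap, and the same proof applies. $\square$

Lee and Leung's procedures for FDGAC\* and weak EDGAC\* use only these four operations. On our instances, LL Theorems 10 and 14 would limit them to polynomially many operations in $m$, while LL Corollaries 3 and 4 assert that their outputs are FDGAC\*. For each procedure, the two claims cannot both hold.

The difficulty is that at higher arities, supporting one variable can force cost onto *later* variables, as $C_k$ does to $q_{k+1},\dots,q_m$. A single pass from the last variable to the first is then not enough.

### 5.2 Rational Costs

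The potential $\Phi$ can be maximized directly instead of step by step. We use the following result (Grötschel, Lovász, & Schrijver, 1988, Theorem 6.4.9). Suppose a rational polyhedron is defined by inequalities that each have polynomial encoding length, and has a polynomial time separation algorithm. Then linear functions can be maximized over it in polynomial time.

**Theorem 4** *Suppose every function in $\mathcal C^+$ is given by an $\mathcal{FB}$ network with its sets $E_{i,v}$. In polynomial time one can either detect infeasibility or compute an equivalent weak EDGAC\* problem with non-negative rational costs, represented on the same graphs.*

**Proof:** Take as unknowns the net amounts $\delta_{S,i}(v)$ moved from $W_i(v)$ into $W_S$, and the amounts $\gamma_i\ge0$ moved from $W_i$ into $W_\varnothing$. Requiring all resulting costs to be non-negative defines a polyhedron $Q$ containing 0. The identity in Theorem 1(a) holds for rational amounts, so $Q$ can be separated by checking the unary inequalities and computing one optimal flow per cost function.

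The components of $\Phi$ are affine and bounded on $Q$. Maximize them in turn, each over the optima of the preceding ones. Every optimum is taken over a face of $Q$, so its value has polynomial length.

At the point obtained, none of rules 2–4 applies. Indeed, the proof of Theorem 2 shows, without using integrality, that each would increase $\Phi$ while remaining in $Q$. If rule 1 applies, delete the value and restart from the original costs on the reduced domains, stopping if a domain is empty. There are at most $nd$ restarts. $\square$

## 6. Conclusion and Remarks

Our contributions are three. First, under $\mathcal{FB}$ and in integer arithmetic, projection-safety and its time bounds follow from one identity and the fact that full projections preserve an optimal flow. Second, one lemma on sweeps and one potential show that FDGAC\* and weak EDGAC\* can be enforced. Third, enforcement by individual operations can require exponentially many steps, whereas simultaneous rational shifts take polynomial time under $\mathcal{FB}$.

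Two questions are not settled here. Our lower bound uses growing arity and large weights, so it does not cover bounded arity or the unit-weight functions in Lee and Leung's experiments. We also do not know whether Theorem 4 can be achieved with integer costs.

## References

Allouche, D., Bessiere, C., Boizumault, P., de Givry, S., Gutierrez, P., Lee, J. H. M., Leung, K. L., Loudni, S., Métivier, J.-P., Schiex, T., & Wu, Y. (2016). Tractability-Preserving Transformations of Global Cost Functions. *Artificial Intelligence*, *238*, 166–189. arXiv:1502.02414.

Cooper, M., de Givry, S., Sanchez, M., Schiex, T., Zytnicki, M., & Werner, T. (2010). Soft Arc Consistency Revisited. *Artificial Intelligence*, *174*, 449–478.

Cooper, M., & Schiex, T. (2004). Arc Consistency for Soft Constraints. *Artificial Intelligence*, *154*, 199–227.

de Givry, S., Heras, F., Zytnicki, M., & Larrosa, J. (2005). Existential Arc Consistency: Getting Closer to Full Arc Consistency in Weighted CSPs. In *Proceedings of IJCAI'05*, pp. 84–89.

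Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Kolmogorov, V. (2015). A New Look at Reweighted Message Passing. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *37*(5), 919–930.

Larrosa, J., & Schiex, T. (2003). In the Quest of the Best Form of Local Consistency for Weighted CSP. In *Proceedings of IJCAI'03*, pp. 239–244.

Lee, J. H. M., & Leung, K. L. (2012). Consistency Techniques for Flow-Based Projection-Safe Global Cost Functions in Weighted Constraint Satisfaction. *Journal of Artificial Intelligence Research*, *43*, 257–292. arXiv:1401.4605.

Lee, J. H. M., & Leung, K. L. (n.d.). Errata to the preceding paper. https://jair.org/index.php/jair/article/download/10750/25676/20023.

Nguyen, H., Bessiere, C., de Givry, S., & Schiex, T. (2017). Triangle-Based Consistencies for Cost Function Networks. *Constraints*, *22*, 230–264.

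Régin, J.-C. (2002). Cost-Based Arc Consistency for Global Cardinality Constraints. *Constraints*, *7*, 387–405.

van Hoeve, W.-J., Pesant, G., & Rousseau, L.-M. (2006). On Global Warming: Flow-Based Soft Global Constraints. *Journal of Heuristics*, *12*(4–5), 347–373.
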